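\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Note on the Limits of Nonconvex Acceleration:\\ Weak Quasi-Convexity is Necessary for Sum-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
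\maketitle

\begin{abstract}
Smooth weakly-quasi-convex (quasar-convex) functions can be minimized at the accelerated rate $O(1/k^2)$. We prove a converse. Consider a class of smooth functions with a common minimizer that is closed under nonnegative combinations and linear substitutions. If some deterministic first-order method, even one with exact line searches, has dimension-free error $O(L\|x_0-x^*\|^2/k^2)$ on the translates of these functions, then all of them are $\gamma$-weakly-quasi-convex for a single $\gamma>0$. The proof rests on a lower bound that needs only one point of one member of the class: if the negative gradient there makes an acute angle $\theta$ with the direction to the minimizer, then no such method can guarantee a distance below $\tan^k(\theta/2)\|x_0-x^*\|$ after $k$ steps. This bound also shows that the exponents in the two accelerated linear rates of Bu and Mesbahi are optimal for deterministic methods within a factor $4+o(1)$ as the condition number grows. Finally, for the linear quadratic regulator in arbitrary state coordinates, we show that deterministic first-order methods have no dimension-free rate at all in terms of smoothness and initial distance.
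\end{abstract}

\section{Introduction}
\label{sec:intro}
Nesterov's acceleration~\cite{nesterov} does not need the full strength of convexity. It suffices that
\begin{align}
\label{eq:wqc}
\gamma\,[f(x)-f(x^*)]\le \ip{\nabla f(x)}{x-x^*}\qquad\text{for all }x,
\end{align}
for one minimizer $x^*$ and some $\gamma>0$. This is the \emph{weak quasi-convexity} of Hardt {\em et al.}~\cite{hardt}, also known as quasar-convexity. Accelerated methods under~\eqref{eq:wqc} were given by Guminov and Gasnikov~\cite{guminov}, Nesterov {\em et al.}~\cite{ngg}, Hinder {\em et al.}~\cite{hinder}, and Bu and Mesbahi~\cite{bm}. The weak estimate sequences of~\cite{bm} use lower models that are valid only at $x^*$, and they were introduced with the linear quadratic regulator (LQR) in mind. One may therefore ask whether still less than~\eqref{eq:wqc} would do, whether the rates can be improved, and whether they are available for LQR.

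The lower bounds we know of treat one class at a time, each with a function designed for it. Building on Carmon {\em et al.}~\cite{carmon}, Hinder {\em et al.}~\cite{hinder} proved that $\Omega(\gamma^{-1}\eps^{-1/2})$ gradients are needed under~\eqref{eq:wqc}. Yue {\em et al.}~\cite{yue} ruled out acceleration for gradient dominated functions, and Guille-Escuret {\em et al.}~\cite{guille} did so under a restricted secant inequality and an error bound. Such results leave open that some other class, not contained in~\eqref{eq:wqc}, can be accelerated. Necessary conditions are known for the linear convergence of one algorithm, gradient descent~\cite{abbas,alimisis}. Closest in spirit to our question is Nesterov's derivation of convexity from axioms~\cite[\S2.1.1]{nesterov}: a convex cone of differentiable functions that contains the affine ones and has no spurious stationary points consists of convex functions. We shall add only functions that share their minimizer, and ask for a rate.

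In this note we show that, for classes closed under such sums and under linear substitutions, weak quasi-convexity is \emph{necessary} for the rate $O(1/k^2)$ (Theorem~\ref{thm:converse}). For example, noiseless linear regression with a fixed smooth loss admits this rate if and only if the loss is weakly-quasi-convex. The tool is Theorem~\ref{thm:angle}, which builds a hard instance out of rescaled copies of an arbitrary function. Its bound is governed by the angle that appears in the aiming condition studied by Hermant~\cite{hermant}, and for quadratics it returns Nesterov's sharp contraction factor. We then use it to show that the exponents of the accelerated linear rates in~\cite{bm} are optimal within a factor $4+o(1)$ for large condition numbers (Theorem~\ref{thm:linear}). The note closes with a lower bound for single-input LQR in badly scaled state coordinates, on which no first-order method halves the optimality gap (Theorem~\ref{thm:lqr}). All lower bounds concern deterministic methods, in dimension proportional to the number of steps.

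\section{Preliminaries}
\label{sec:prelim}
By scaling and translation we take the smoothness constant to be $L=1$, the initial point to be $x_0=0$, and $\|x^*\|\le1$. In other units, every error bound below is multiplied by $L$ times the square of the bound on $\|x_0-x^*\|$, and $\mu$ stands for $\mu/L$.

\begin{definition}
A function $\psi:\bb R^d\to[0,\infty)$ is \emph{normalized} if $\psi(0)=0$ and $\nabla\psi$ is $1$-Lipschitz. An \emph{instance} of a class $\ca F$ of normalized functions, of any dimensions, is a function $f(x)=\psi(x-x^*)$ with $\psi\in\ca F$ and $\|x^*\|\le 1$.
\end{definition}

Weak quasi-convexity of a normalized function always refers to the minimizer $0$. In the notation of~\cite{bm}, we write $\ca W_{1,\gamma,\mu}$ and $\ca{WQ}_{1,\gamma,\mu}$ for the normalized functions that satisfy, respectively,
\begin{align*}
\gamma\Big(\psi(z)+\frac\mu2\|z\|^2\Big)\le\ip{\nabla\psi(z)}{z}
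\qquad\text{and}\qquad
\frac\mu2\|z\|^2\le\psi(z)\le\frac1\gamma\ip{\nabla\psi(z)}{z}
\end{align*}
for all $z$. The algorithms of~\cite{guminov,ngg,bm} minimize over lines or subspaces, so we use an oracle that makes such steps free.

\begin{definition}
\label{def:method}
Let $k\ge1$ and $S_0=\{0\}$. In step $j=1,\dots,k$, a \emph{$k$-step method} chooses any point $u_j$. It receives $\nabla f(u_j)$ and the entire restriction of $f$ to
\begin{align*}
S_j=S_{j-1}+\operatorname{span}\{u_j,\nabla f(u_j)\}.
\end{align*}
It then outputs any point $\hat x$. All choices are deterministic functions of the dimension and of the answers received so far. The \emph{minimax error} $\ca E_k(\ca F)$ is the infimum, over $k$-step methods, of the supremum of $f(\hat x)$ over the instances of $\ca F$.
\end{definition}

The method may be tailored to $\ca F$ and $k$. Every deterministic algorithm that makes $k$ evaluations of $f$ and $\nabla f$ is a $k$-step method.

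\section{Sum-closed function classes}
\label{sec:classes}
In this section we describe the classes to which our results apply.

\begin{definition}
A class $\ca F$ of normalized functions is \emph{sum-closed} if it contains every finite sum
\begin{align}
\label{eq:sum}
y\mapsto\sum_i w_i\,\psi_i(A_iy),\qquad \psi_i\in\ca F,\quad w_i\ge0,\quad \sum_i w_iA_i^\top A_i=I.
\end{align}
\end{definition}

The last condition only fixes the scale. By the Cauchy--Schwarz inequality, it makes the gradient of the sum $1$-Lipschitz. If $\ca F$ contains the zero function, the condition may be relaxed to $\sum_i w_iA_i^\top A_i\preceq I$. The following classes are sum-closed.
\begin{itemize}
\item The classes $\ca W_{1,\gamma,\mu}$ and $\ca{WQ}_{1,\gamma,\mu}$, and the normalized $\mu$-strongly convex quadratics. Their defining inequalities can be added term by term.
\item The normalized members of any family that is closed under nonnegative combinations and linear substitutions. This class contains zero.
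\item The class $\ca F_\ell$ of all sums $\sum_i w_i\ell(A_iy)$ with $w_i\ge0$ and $\sum_i w_iA_i^\top A_i\preceq I$, where $\ell$ is one normalized function. Its instances are the regression objectives $\sum_i w_i\ell(A_ix-b_i)$ with noiseless data $b_i=A_ix^*$.
\end{itemize}

To a class $\ca F$ with a nonzero member we attach the quantities
\begin{align*}
\Gamma(\eps)&=\inf\Big\{\frac{\ip{\nabla\psi(z)}{z}}{\psi(z)}:\ \psi\in\ca F,\ z\ne0,\ \psi(z)\ge\eps\|z\|^2\Big\},
\qquad \Gamma_0=\inf_{\eps>0}\Gamma(\eps),\\
\sigma&=\sup\Big\{\frac{\ip{\nabla\psi(z)}{z}}{\|z\|^2}:\ \psi\in\ca F,\ z\neq0\Big\}.
\end{align*}
The function $\Gamma$ is nondecreasing, and $\Gamma_0<\infty$. The gradient of $\psi$ vanishes wherever $\psi$ does, so $\Gamma_0>0$ if and only if all members of $\ca F$ are $\gamma$-weakly-quasi-convex with a common $\gamma>0$. We have $0<\sigma\le1$, and $\sigma=1$ if $\ca F$ contains $s\mapsto s^2/2$.

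\section{A lower bound from a single angle}
\label{sec:angle}
We shall start from Nesterov's worst strongly convex quadratic~\cite[\S2.1.4]{nesterov}, whose minimizer is a geometric sequence. That function is hard because the forces exerted by neighboring terms cancel at every coordinate that has not yet moved. This cancellation involves the gradient of each term at only one point, so the terms need not be quadratic.

\subsection{The resisting oracle}
The next lemma is the rotation argument of Nemirovski and Yudin~\cite{ny}; see also~\cite{carmon}. We include the proof because our oracle is stronger than the usual one.

\begin{lemma}
\label{lem:resist}
Let $\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_{2k+1}$ be subspaces of $\bb R^n$. Let $F:\bb R^n\to\bb R\cup\{\infty\}$ be differentiable near $V_{2k+1}$, with $\nabla F(V_{2j-1})\subseteq V_{2j}$ for $j=1,\dots,k$. Then for every $k$-step method there is an orthogonal matrix $U$ such that the output on $f(x)=F(U^\top x)$ lies in $UV_{2k+1}$.
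\end{lemma}
\begin{proof}
We define the isometry $U$ in stages. Suppose that it is defined on $V_{2j-2}$, that all its orthogonal extensions give the same first $j-1$ answers, and that $S_{j-1}\subseteq UV_{2j-2}$. Then $u_j$ is determined. Since $V_{2j-1}\ne V_{2j-2}$, we can extend $U$ to $V_{2j-1}$ so that $u_j\in UV_{2j-1}$. Extend it arbitrarily to $V_{2j}$. Now $\nabla f(u_j)=U\nabla F(U^\top u_j)\in UV_{2j}$, and hence $S_j\subseteq UV_{2j}$. The $j$th answer thus depends only on the restriction of $U$ to $V_{2j}$. After step $k$, extend $U$ so that $\hat x\in UV_{2k+1}$, and then to all of $\bb R^n$.
\end{proof}

\subsection{A chain of copies and its error}
\begin{theorem}
\label{thm:angle}
Let $\ca F$ be sum-closed, $\psi\in\ca F$ and $\psi(z)>0$. Put
\begin{align*}
h=\frac{\psi(z)}{\|z\|^2},\qquad
c=\frac{\ip{\nabla\psi(z)}{z}}{\|\nabla\psi(z)\|\,\|z\|},\qquad
\rho=\frac{1-c}{1+c},
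\end{align*}
where we set $c=0$ if $\ip{\nabla\psi(z)}{z}\le0$. Then for every $k$-step method there is an instance $f$ of $\ca F$ on $\bb R^{2k+2}$ such that
\begin{align*}
\|\hat x-x^*\|^2\ge\rho^k\qquad\text{and}\qquad f(\hat x)\ge\frac{h}{1+c}\,\rho^k .
\end{align*}
\end{theorem}
Note that $\rho=\tan^2(\theta/2)$ when $c=\cos\theta$.
\begin{proof}
Write the points of $\bb R^{2k+2}$ as $(x,d)$ with $x,d\in\bb R^{k+1}$. Order the coordinates as $d_1,x_1,d_2,x_2,\dots,d_{k+1},x_{k+1}$, and let $V_m$ be spanned by the first $m$ of them. For $c=1$ there is nothing to prove.

Suppose that $c=0$. The function $t\mapsto\psi(tz)$ attains its maximum over $[0,1]$ at some $t_0>0$. Its derivative vanishes there, also when $t_0=1$, because $\ip{\nabla\psi(z)}{z}\le0$. Hence $p(s)=\psi(st_0z)/\|t_0z\|^2$ belongs to $\ca F$ and satisfies $p'(0)=p'(1)=0$ and $p(1)\ge h$. The claim follows by applying Lemma~\ref{lem:resist} to
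\begin{align*}
F(x,d)=p(1+x_{k+1})+\sum_{i=1}^kp(x_i)+\sum_{i=1}^{k+1}p(d_i).
\end{align*}

Now let $0<c<1$ and $r=\sqrt\rho$. The angle between $(1,r)$ and $(1,-r)$ has cosine $(1-r^2)/(1+r^2)=c$. So there is a matrix $A$ with two columns and $A^\top A=t^2I$, for some $t>0$, that maps $(1,r)$ to $z$ and $(1,-r)$ to a positive multiple of $\nabla\psi(z)$. The function $p=t^{-2}\psi\circ A$ belongs to $\ca F$, and for some $\lambda>0$,
\begin{align}
\label{eq:p}
p(1,r)=h(1+r^2),\qquad\nabla p(1,r)=\lambda\,(1,-r).
\end{align}
For $y\in\bb R^{k+1}$ put $s_i=y_i$ for $i\le k$ and $s_{k+1}=\sqrt{1-r^2}\,y_{k+1}$, and define
\begin{align*}
G(y,d)={}&\frac12\,p(0,s_1)+\frac12\sum_{i=1}^k r^{2i}\,p\Big(\frac{s_i}{r^i},\frac{s_{i+1}}{r^i}\Big)\\
&+\frac{r^{2k+2}}{2(1-r^2)}\,p\Big(\frac{s_{k+1}}{r^{k+1}},\frac{s_{k+1}}{r^{k}}\Big)+\sum_{i=1}^{k+1}p(d_i,0).
\end{align*}
This is a sum of the form~\eqref{eq:sum}, because
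\begin{align*}
\frac12s_1^2+\frac12\sum_{i=1}^k(s_i^2+s_{i+1}^2)+\frac{1+r^2}{2(1-r^2)}s_{k+1}^2+\|d\|^2=\|y\|^2+\|d\|^2 .
\end{align*}
Thus $G\in\ca F$. Let $\bar y$ be the point with $s_i=r^i$ for all $i$, and set $F(x,d)=G(\bar y+x,d)$. The minimizer $(-\bar y,0)$ of $F$ has squared norm $D^2=r^2/(1-r^2)$.

Let $(x,d)\in V_{2j-1}$ with $j\le k$. Then $s_i=r^i$ for $i\ge j$. So $p$ is evaluated at $(1,r)$ in the terms $i\ge j$ of the first sum, and in the term that follows that sum. By~\eqref{eq:p},
\begin{align*}
\frac{\partial G}{\partial s_i}&=\frac\lambda2\big(r^i-r^{i-1}\cdot r\big)=0\qquad(j<i\le k),\\
\frac{\partial G}{\partial s_{k+1}}&=\frac\lambda2\Big(-r^k\cdot r+\frac{r^{k+1}}{1-r^2}(1-r^2)\Big)=0 .
\end{align*}
Moreover $\partial G/\partial d_i=0$ for $i>j$, since $\nabla p(0,0)=0$. Hence $\nabla F(V_{2j-1})\subseteq V_{2j}$.

On $V_{2k+1}$ we have $x_{k+1}=0$. The squared distance to $(-\bar y,0)$ is therefore at least $\bar y_{k+1}^2=\rho^kD^2$. As all terms of $G$ are nonnegative, we also have there
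\begin{align*}
F\ge\frac{r^{2k+2}}{2(1-r^2)}\,p(1,r)=\frac{1+r^2}{2}\,h\,\rho^kD^2=\frac{h}{1+c}\,\rho^kD^2 .
\end{align*}
It remains to apply Lemma~\ref{lem:resist} to $D^{-2}F(D\,\cdot)$, all of whose rotations are instances of $\ca F$.
\end{proof}

\begin{remark}
For $\psi(s,a)=(\mu s^2+a^2)/2$ and $z=(1,\sqrt\mu)$, with $0<\mu<1$, we obtain $\sqrt\rho=(1-\sqrt\mu)/(1+\sqrt\mu)$. This is Nesterov's lower bound, and Chebyshev's method attains this factor on quadratics. So $\rho$ cannot be replaced by a larger function of $c$. The theorem also holds for randomized methods whose queries and output lie in the span of the previous gradients, since no rotation is needed for them.
\end{remark}

\section{Weak quasi-convexity is necessary for acceleration}
\label{sec:converse}
Throughout this section, $\ca F$ is sum-closed and has a nonzero member.

\subsection{From a small radial slope to a wide angle}
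A point at which~\eqref{eq:wqc} fails need not have a wide angle; in one dimension the angle may well be zero. However, we can widen the angle by adding a steep function of a second variable.

\begin{lemma}
\label{lem:slope}
Let $\psi\in\ca F$, $\psi(z)>0$ and $0<\tau<1$. If $\ip{\nabla\psi(z)}{z}<\tau^2\sigma\|z\|^2$, then
\begin{align*}
\ca E_k(\ca F)\ge\frac{\psi(z)}{\|z\|^2}\Big(\frac{1-\tau}{1+\tau}\Big)^{2k+1}.
\end{align*}
\end{lemma}
\begin{proof}
The function $p(s)=\psi(sz)/\|z\|^2$ belongs to $\ca F$, and $p'(1)<\tau^2\sigma$. If $p'(1)\le0$, then Theorem~\ref{thm:angle} gives $\ca E_k\ge p(1)$. Otherwise, by the definition of $\sigma$, the same kind of restriction to a line yields a univariate $q\in\ca F$ with $q'(1)>p'(1)/\tau^2$. Put $t=\sqrt{p'(1)/q'(1)}<\tau$. The function
\begin{align*}
(s,a)\mapsto p(s)+t^2q(a/t)
\end{align*}
belongs to $\ca F$. At the point $(1,t)$ its value is at least $p(1)$, and its gradient is $t\,q'(1)\,(t,1)$. Theorem~\ref{thm:angle} applies with $c=2t/(1+t^2)$ and $h\ge p(1)/(1+t^2)$, and gives
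\begin{align*}
\ca E_k\ge\frac{p(1)}{(1+t)^2}\Big(\frac{1-t}{1+t}\Big)^{2k}\ge p(1)\Big(\frac{1-t}{1+t}\Big)^{2k+1}.
\end{align*}
The last expression decreases in $t$.
\end{proof}

\begin{proposition}
\label{prop:lower}
Suppose that $\ca F$ contains zero. Let $\eps,\gamma>0$ satisfy $\Gamma(\eps)<\gamma$ and $\tau:=\sqrt{\eps\gamma/\sigma}<1$. Then
\begin{align*}
\ca E_k(\ca F)\ge\eps\Big(\frac{1-\tau}{1+\tau}\Big)^{2k+1}.
\end{align*}
\end{proposition}
\begin{proof}
Take $\psi$ and $z\ne0$ with $\psi(z)\ge\eps\|z\|^2$ and $\ip{\nabla\psi(z)}{z}<\gamma\psi(z)$. Since $\ca F$ contains zero, we may scale $\psi$ down so that $\psi(z)=\eps\|z\|^2$. Now apply Lemma~\ref{lem:slope}.
\end{proof}

\subsection{An algorithm and the converse theorem}
For the opposite direction we use the line search scheme of~\cite{ngg,bm}, with explicit weights. The only addition to their analysis is a bound on the iterates, which lets us use~\eqref{eq:wqc} just at the points that enter $\Gamma(\eps/2)$.

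\begin{algorithm}[H]
\caption{Accelerated gradient descent with line search and parameter $\gamma$}
\label{alg}
\begin{algorithmic}[1]
\State Set $x_0=v_0=0$.
\For{$j=0,\dots,k-1$}
\State Let $y_j$ minimize $f$ on the segment $[x_j,v_j]$, and set $g_j=\nabla f(y_j)$.
\State Set $x_{j+1}=y_j-g_j$ and $v_{j+1}=v_j-a_jg_j$, where $a_j=\gamma(j+1)/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
If $0<\gamma\le\Gamma(\eps/2)$, then on every instance of $\ca F$, Algorithm~\ref{alg} satisfies
\begin{align*}
f(x_k)\le\max\Big\{\eps,\ \frac{2}{\gamma^2k(k+1)}\Big\}.
\end{align*}
\end{proposition}
\begin{proof}
The line search gives $f(y_j)\le f(x_j)$ and $\ip{g_j}{v_j-y_j}\ge0$. Smoothness gives $f(x_{j+1})\le f(y_j)-\frac12\|g_j\|^2$. In particular, $\sum_j\|g_j\|^2\le2f(0)\le1$. Assume that $f(x_k)>\eps$, so that $f(y_j)>\eps$ for all $j<k$. Put $B_j=\gamma^2j(j+1)/4$, and note that $B_{j+1}-B_j=\gamma a_j$ and $a_j^2\le B_{j+1}$. We prove by induction that
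\begin{align}
\label{eq:ind}
B_jf(x_j)+\frac12\|v_j-x^*\|^2\le\frac12,\qquad
\|x_j-x^*\|^2\le1+\sum_{i<j}\|g_i\|^2 .
\end{align}
This holds for $j=0$. If it holds for some $j<k$, then $\|y_j-x^*\|^2\le1+\sum_{i<j}\|g_i\|^2\le2$, since $y_j\in[x_j,v_j]$. Thus $f(y_j)>\frac\eps2\|y_j-x^*\|^2$, and so $\ip{g_j}{y_j-x^*}\ge\gamma f(y_j)>0$. It follows that $\|x_{j+1}-x^*\|^2\le\|y_j-x^*\|^2+\|g_j\|^2$, and that
\begin{align*}
\frac12\|v_{j+1}-x^*\|^2-\frac12\|v_j-x^*\|^2
&=-a_j\ip{g_j}{v_j-x^*}+\frac{a_j^2}{2}\|g_j\|^2\\
&\le-\gamma a_jf(y_j)+B_{j+1}\big[f(y_j)-f(x_{j+1})\big]\\
&\le B_jf(x_j)-B_{j+1}f(x_{j+1}).
\end{align*}
This proves~\eqref{eq:ind} for $j+1$. For $j=k$ we obtain $f(x_k)\le1/(2B_k)$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:converse}
Let $\ca F$ be a sum-closed class that contains zero and a nonzero function.
\begin{enumerate}
\item[(a)] $\ca E_k(\ca F)\to0$ if and only if $\Gamma(\eps)>0$ for every $\eps>0$.
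\item[(b)] $\liminf_k k^2\ca E_k(\ca F)<\infty$ if and only if all members of $\ca F$ are $\gamma$-weakly-quasi-convex for a common $\gamma>0$. In this case,
\begin{align}
\label{eq:two}
\frac{\sigma}{4e^2\,\Gamma_0}\le\liminf_{k\to\infty}k^2\ca E_k(\ca F)\le\limsup_{k\to\infty}k^2\ca E_k(\ca F)\le\frac{2}{\Gamma_0^2}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Gamma(\eps)\le0$, let $\gamma\downarrow0$ in Proposition~\ref{prop:lower} to get $\ca E_k\ge\eps$ for all $k$. If $\Gamma$ is positive everywhere, Proposition~\ref{prop:upper} gives $\limsup_k\ca E_k\le\eps$ for all $\eps>0$. This proves (a).

For (b), fix $\gamma>\max\{\Gamma_0,0\}$ and put $\eps_k=\sigma/(4\gamma k^2)$. For large $k$ we have $\Gamma(\eps_k)<\gamma$, and Proposition~\ref{prop:lower} applies with $\tau=1/(2k)$. Hence
\begin{align*}
\liminf_{k\to\infty}k^2\ca E_k\ge\frac{\sigma}{4\gamma}\lim_{k\to\infty}\Big(\frac{2k-1}{2k+1}\Big)^{2k+1}=\frac{\sigma}{4e^2\gamma}.
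\end{align*}
If $\Gamma_0\le0$, letting $\gamma\downarrow0$ shows that $k^2\ca E_k\to\infty$. If $\Gamma_0>0$, letting $\gamma\downarrow\Gamma_0$ gives the first inequality in~\eqref{eq:two}. The last one is Proposition~\ref{prop:upper} with $\gamma=\Gamma_0$ and $\eps\downarrow0$.
\end{proof}

Thus, whenever any deterministic first-order method has the rate $O(1/k^2)$ on such a class, the method of~\cite{bm} has it as well. Under quadratic growth there is no intermediate behavior at all.

\begin{corollary}
\label{cor:qg}
Let $\ca F$ be nonempty and sum-closed, and suppose that $\psi(z)\ge\frac\mu2\|z\|^2$ for all $\psi\in\ca F$ and all $z$, where $\mu>0$. Then either $\ca F\subseteq\ca{WQ}_{1,\gamma,\mu}$ for some $\gamma>0$, so that the accelerated linear rate of~\cite[\S6]{bm} applies, or $\ca E_k(\ca F)\ge\mu/2$ for every $k$.
\end{corollary}
\begin{proof}
If $\Gamma_0>0$, the first alternative holds. If $\Gamma_0\le0$, then for each $\tau\in(0,1)$ there are $\psi$ and $z\ne0$ with $\ip{\nabla\psi(z)}{z}<2\tau^2\sigma\psi(z)\le\tau^2\sigma\|z\|^2$. Apply Lemma~\ref{lem:slope} and let $\tau\downarrow0$.
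\end{proof}

\begin{corollary}
\label{cor:loss}
For a nonzero normalized loss $\ell$, we have $\ca E_k(\ca F_\ell)=O(1/k^2)$ if and only if $\ell$ is weakly-quasi-convex. Moreover:
\begin{itemize}
\item for the Cauchy loss $\ell(s)=\frac12\ln(1+s^2)$, the minimax error is $\Omega(k^{-2}\ln k)$ and $O(k^{-2}\ln^2k)$;
\item for the Welsch loss $\ell(s)=1-e^{-s^2/2}$, the minimax error is $\Theta(1/\ln k)$.
\end{itemize}
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:converse}, since $\ell\in\ca F_\ell$ and~\eqref{eq:wqc} passes from $\ell$ to all of $\ca F_\ell$.

Both examples are normalized, with $s\ell'(s)\ge0$ and $\sigma=1$. Let $\Gamma_\ell$ be the function $\Gamma$ of the one-element class $\{\ell\}$. Then $s\ell'(s)\ge\Gamma_\ell(\eps/2)\,[\ell(s)-\eps s^2/2]$ for all $s$ and small $\eps$. Summing this inequality gives
\begin{align*}
\tfrac12\Gamma_\ell(\eps/2)\le\Gamma(\eps)\le\Gamma_\ell(\eps).
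\end{align*}
In both examples $\ell(s)/s^2$ and $s\ell'(s)/\ell(s)$ decrease in $|s|$. So $\Gamma_\ell(\eps)$ is the value of the second ratio where the first equals $\eps$. As $\eps\to0$, this gives $\Gamma_\ell(\eps)\sim2/\ln(1/\eps)$ for the Cauchy loss and $\ln\Gamma_\ell(\eps)\sim-1/(2\eps)$ for the Welsch loss. For the lower bounds, use Proposition~\ref{prop:lower} with $\gamma=2\Gamma_\ell(\eps)$, and with $\eps=k^{-2}\ln k$ and $\eps=1/(5\ln k)$ respectively; then $\tau=O(1/k)$. For the upper bounds, use Proposition~\ref{prop:upper} with $\gamma=\frac12\Gamma_\ell(\eps/4)$, and with $\eps=k^{-2}$ and $\eps=4/\ln k$ respectively.
\end{proof}

\section{Lower bounds for function classes $\ca W_{1,\gamma,\mu}$ and $\ca{WQ}_{1,\gamma,\mu}$}
\label{sec:linear}
The linear rates obtained in~\cite[\S\S5--6]{bm} are $(1-\gamma\sqrt\mu)^k$ for $\ca W_{1,\gamma,\mu}$ and $(1-\frac12\gamma\sqrt\mu)^k$ for $\ca{WQ}_{1,\gamma,\mu}$. By Theorem~\ref{thm:angle}, a lower bound requires only one function of two variables with a wide angle. We take a quadratic and flatten it in the radial direction near one point.

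\begin{lemma}
\label{lem:gadget}
There is an absolute constant $C_0$ with the following property. Let $b\in(0,1]$, $\gamma\in(0,2]$, $\nu\in\{0,1\}$ and $\Lambda=1+C_0b$. Then there is $\psi\in\ca{WQ}_{1,\gamma,\mu}$ on $\bb R^2$, with $\mu=\nu b^2e^{-2b}/\Lambda$, for which the quantities of Theorem~\ref{thm:angle} at $z=(1,b)$ satisfy
\begin{align*}
h=\frac{(1+\nu)b^2}{2\Lambda(1+b^2)},\qquad c\le\frac{(1+\nu)\gamma b}{2}.
\end{align*}
\end{lemma}
\begin{proof}
Fix an even $C^\infty$ function $\beta$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$, with $\beta(0)=1$. Put $\eta(t)=t\beta(t)$, so that $|\eta|\le1$, $\eta'\le1$, $\eta(0)=0$ and $\eta'(0)=1$. Define
\begin{align*}
m(s,\alpha)=\exp\Big(-(2-\gamma)\,b\,\eta\Big(\frac{\ln s}{b}\Big)\beta\Big(\frac\alpha s-1\Big)\Big)
\end{align*}
for $s>0$, and $m=1$ for $s\le0$. Then $m=1$ outside a compact subset of $\{s>0\}$ that does not depend on $b$ or $\gamma$. Uniformly in all variables, $m-1$, $m_\alpha$ and $m_{\alpha\alpha}$ are $O(b)$, while $m_s$ and $m_{s\alpha}$ are $O(1)$ and $m_{ss}$ is $O(1/b)$. Hence $\Psi=\frac12(\nu s^2+\alpha^2)\,m$ satisfies
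\begin{align*}
\Psi_{\alpha\alpha}=1+O(b),\qquad b\,\Psi_{s\alpha}=O(b),\qquad b^2\Psi_{ss}=O(b).
\end{align*}
These are the entries of the Hessian of $(s,a)\mapsto b^2\Psi(s,a/b)$. So $\psi(s,a)=b^2\Psi(s,a/b)/\Lambda$ is normalized if $C_0$ is large enough.

Since $m\ge e^{-2b}$, we have $\psi(s,a)\ge\frac\mu2(s^2+a^2)$. The ratio $\alpha/s$ is constant along rays, so for $s>0$,
\begin{align*}
\ip{\nabla\psi(s,a)}{(s,a)}=\Big[2-(2-\gamma)\,\eta'\Big(\frac{\ln s}{b}\Big)\beta\Big(\frac{a}{bs}-1\Big)\Big]\psi(s,a)\ge\gamma\,\psi(s,a),
\end{align*}
with equality at $z=(1,b)$. For $s\le0$ the bracket is replaced by $2$. Finally, $m(1,\cdot)=1$ gives $\psi(z)=(1+\nu)b^2/(2\Lambda)$ and $\partial_a\psi(z)=b/\Lambda$. As $\|z\|\ge1$, we conclude that $c\le\gamma\psi(z)\Lambda/b$.
\end{proof}

\begin{theorem}
\label{thm:linear}
There are absolute constants $C,\mu_0>0$ such that, for all $\gamma\in(0,1]$, $\mu\in(0,\mu_0]$ and $k\ge1$,
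\begin{align*}
\ca E_k(\ca{WQ}_{1,\gamma,\mu})&\ge\frac\mu2\Big(1-2\gamma\sqrt\mu\,(1+C\sqrt\mu)\Big)^k,\\
\ca E_k(\ca W_{1,\gamma,\mu})&\ge\frac\mu2\Big(1-4\gamma\sqrt\mu\,(1+C\sqrt\mu)\Big)^k .
\end{align*}
Moreover, as $\gamma k\to\infty$,
\begin{align*}
\frac{2e^{-2}-o(1)}{\gamma^2k^2}\le\ca E_k(\ca W_{1,\gamma,0})\le\frac{2}{\gamma^2k^2}.
\end{align*}
\end{theorem}
\begin{proof}
For small $\mu$, the equation $\mu=b^2e^{-2b}/\Lambda$ has a solution $b=\sqrt\mu\,(1+O(\sqrt\mu))$. Lemma~\ref{lem:gadget} with $\nu=1$ gives $h\ge\mu$ and $\rho\ge1-2c\ge1-2\gamma b$. The first bound now follows from Theorem~\ref{thm:angle}, and it is valid for all $\gamma\le2$. The second follows from the first, because $\ca{WQ}_{1,2\gamma,\mu}\subseteq\ca W_{1,\gamma,\mu}$ (see also~\cite[\S3]{bm}).

For $\mu=0$, take $\nu=0$ and $b=2/(\gamma k)$. Then $c\le1/k$, so that $\rho^k\ge e^{-2}-o(1)$, and $h=(2-o(1))/(\gamma k)^2$. The upper bound is Proposition~\ref{prop:upper} with $\eps\downarrow0$.
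\end{proof}

\begin{remark}
For small $\mu$, an $\eps$-solution thus requires $\Omega\big(\gamma^{-1}\mu^{-1/2}\ln(\mu/2\eps)\big)$ steps on either class. Neither exponent in~\cite{bm} can be improved by more than a factor $4+o(1)$ as $\mu\to0$. For $\mu=0$ the order $(\gamma k)^{-2}$ is due to~\cite{hinder}; the theorem locates the number of steps within a factor $e+o(1)$. The hard function of~\cite{yue} belongs to $\ca W_{L,\gamma,\mu}$ for certain parameters~\cite{hermant}. We do not know of an earlier lower bound that contains all three factors $\gamma^{-1}$, $\mu^{-1/2}$ and $\ln(1/\eps)$ with $\gamma$ and $\mu$ independent.
\end{remark}

\section{An LQR lower bound and concluding remarks}
\label{sec:lqr}
Consider the system $x_{t+1}=Ax_t+Bu_t$ with feedback $u_t=-Kx_t$ and $\bb E\,x_0x_0^\top=\Sigma$. For stabilizing $K$ let
\begin{align*}
f(K)=\bb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad Y_K=\bb E\sum_{t\ge0}x_tx_t^\top ,
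\end{align*}
and let $f(K)=\infty$ otherwise. Write $K_*$ for the optimal gain, $f^*=f(K_*)$ and $Y_*=Y_{K_*}$.

The last lemma of~\cite{bm} asserts, without proof, that $f$ is weakly-quasi-convex with a constant governed by $\|Y_*\|_2$. Weak quasi-convexity is invariant under changes of state coordinates. So if the assertion held for $\Sigma=I$, then in all coordinates $\gamma$ would depend only on $\lambda_{\max}(\Sigma^{-1}Y_*)$. It is known that $f$ need not be star-convex~\cite[Lemma~2]{fazel}, although it satisfies a star-convexity identity with a modified gradient~\cite{shakeri}. One could therefore still hope to obtain the accelerated rate by another argument. The following theorem excludes this for the methods of Definition~\ref{def:method}. LQR costs are not known to be sum-closed, so we give a direct construction.

\begin{theorem}
\label{thm:lqr}
There is an absolute constant $C$ with the following property. For every $k$-step method started at $K=0$, there is a single-input LQR problem with $12k+10$ states, $A$ Schur stable and $Q,R,\Sigma\succ0$, such that:
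\begin{enumerate}
\item[(a)] $Y_*\preceq C\Sigma$, $\|K_*\|\le C$ and $f(0)-f^*\ge1/C$;
\item[(b)] $\|\nabla^2f\|\le C$ on the set $\{f-f^*\le2(f(0)-f^*)\}$, which contains the segment $[0,K_*]$;
\item[(c)] the output $\hat K$ satisfies $f(\hat K)-f^*\ge\frac12\,(f(0)-f^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We find a suboptimal gain at which the gradient is orthogonal to the direction of the optimum, and hide that gradient behind a quadratic chain.

\emph{Step 1: shift registers.} Let $N=2k+1$, and let $Z_m$ be the $m\times m$ shift, $Z_me_l=e_{l+1}$ for $l<m$ and $Z_me_m=0$. Put $B=e_1$ and
\begin{align*}
Z=\diag(Z_4,Z_6,\dots,Z_6),\qquad\Sigma=\diag(I_4,\Sigma_\delta,\dots,\Sigma_\delta),\qquad\Sigma_\delta=\diag(1,\delta,\dots,\delta),
\end{align*}
with $N$ blocks of size six. The number $\delta\in(0,1]$ is fixed in Step 3. For a row vector $\Delta=(a,w^1,\dots,w^N)$ with $a\in\bb R^4$ and $w^i\in\bb R^6$, let
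\begin{align*}
J(\Delta)=\bb E\sum_{t\ge0}(\Delta x_t)^2,\qquad x_{t+1}=(Z-B\Delta)x_t .
\end{align*}
The matrix $Z-B\Delta$ is block triangular. It is Schur stable exactly when $p_a(\zeta)=1+\sum_{l=1}^4a_l\zeta^l$ has no zero in $|\zeta|\le1$. Let $\ca S$ be the open set of such $a$.

The sequence $v_t=-\Delta x_t$, extended by zero to $t<0$, satisfies $v_t+\sum_la_lv_{t-l}=-\Delta Z^tx_0$. For a vector $w$ write $w_{[m]}(\zeta)=w_m+w_{m+1}\zeta+\cdots$, and equip power series with the $\ell_2$ inner product of their coefficients. Then for $a\in\ca S$,
\begin{align}
\label{eq:J}
J(\Delta)=\phi(a)+\sum_{i=1}^N\ip{w^i}{G(a)w^i},
\end{align}
where $\phi$ and the symmetric matrix $G$ are given by
\begin{align*}
\phi(a)=\sum_{m=1}^4\Big\|\frac{a_{[m]}}{p_a}\Big\|^2,\qquad
\ip{w}{G(a)w}=\Big\|\frac{w_{[1]}}{p_a}\Big\|^2+\delta\sum_{m=2}^6\Big\|\frac{w_{[m]}}{p_a}\Big\|^2 .
\end{align*}
Both are smooth on $\ca S$. Keeping only the constant coefficients shows that $\phi(a)\ge\|a\|^2$ and $G(a)\succeq\delta I$. Since $\zeta a_{[1]}=p_a-1$, we also have $\phi(a)\ge\|1/p_a\|^2-1$. By Parseval's identity and Fatou's lemma, this tends to infinity at the boundary of $\ca S$. So $\phi$, extended by $\infty$ outside $\ca S$, has compact sublevel sets.

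\emph{Step 2: a point with zero radial slope.} Let
\begin{align*}
\ca N=\{a\in\ca S:\ a\ne0,\ a_4=0,\ \ip{\nabla\phi(a)}{a}=0\}.
\end{align*}
We use the following observation twice. If $a_4=0$ and $\phi(ta)>\phi(a)$ for some $t\in(0,1)$, then minimizing $s\mapsto\phi(sa)$ over $[t,\infty)$ produces a point of $\ca N$ with value at most $\phi(a)$.

First, take $a\in\ca S$ with $p_a=(1-0.9\zeta)^3$. On the unit circle the argument of $1-0.9\zeta$ reaches $\arcsin0.9>\pi/3$, so $p_a$ takes a negative real value there. Hence $p_{ta}=1-t+tp_a$ vanishes on the circle for some $t\in(0,1)$, and $\phi(ta)=\infty$. Thus $\ca N$ is nonempty. It stays away from $0$ because $\nabla^2\phi(0)\succ0$. Therefore $\phi$ attains its minimum over $\ca N$ at some point $\bar a$. Put $g=\nabla\phi(\bar a)$, so that $\ip{g}{\bar a}=0$.

On the hyperplane $a_4=0$, the function $4\phi$ differs by a constant from the LQR cost with data $(Z_3,e_1)$, $Q=\Sigma=I$ and $R=1$. The only stationary point of an LQR cost with $Q,R,\Sigma\succ0$ is its minimizer~\cite[Lemma~3]{fazel}. So $g\neq0$, and there are points $a$ with $a_4=0$ and $\phi(a)<\phi(\bar a)$ arbitrarily near $\bar a$. It follows that
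\begin{align}
\label{eq:segment}
\phi(t\bar a)\le\phi(\bar a)\qquad(0\le t\le1).
\end{align}
Otherwise, by lower semicontinuity, one of these points would satisfy $\phi(ta)>\phi(\bar a)>\phi(a)$, and the observation would contradict the choice of $\bar a$.

\emph{Step 3: a link that exerts no force on $a$.} We seek $w=(1,\alpha,0)$, with $\alpha\in\bb R^4$, such that
\begin{align}
\label{eq:noforce}
\nabla_a\ip{w}{G(a)w}=0\qquad\text{at }a=\bar a .
\end{align}
Here $w_{[1]}=p_\alpha$. For $\delta=0$, the $l$th component of the left side is $-2\ip{p_\alpha/p_{\bar a}}{\zeta^lp_\alpha/p_{\bar a}^2}$. At $\alpha=\bar a$ it equals $-2\ip{1}{\zeta^l/p_{\bar a}}=0$, and its derivative with respect to $\alpha_m$ is $-2\ip{\zeta^m/p_{\bar a}}{\zeta^l/p_{\bar a}}$. The Gram matrix that appears here is nonsingular. By the implicit function theorem,~\eqref{eq:noforce} has a solution for some $\delta\in(0,1]$, which we now fix. Let $\bar w$ be a multiple of this solution with $\ip{\bar w}{G(\bar a)\bar w}=\frac12$. Let $E$ be a $6\times5$ matrix whose columns span the orthogonal complement of $G(\bar a)\bar w$. None of $\bar a,g,\delta,\bar w,E$ depends on $k$.

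\emph{Step 4: the chain.} Choose $0<\tau\le N^{-3/2}$ such that $N\tau^2\ip{\bar w}{G(t\bar a)\bar w}\le\phi(\bar a)$ for all $t\in[0,1]$. On the Euclidean space of vectors
\begin{align*}
\xi=(y,a^\perp,\omega_1,\dots,\omega_N)\in\bb R^{N+1}\times g^\perp\times(\bb R^5)^N\cong\bb R^{6N+4},
\end{align*}
define a linear map $M:\xi\mapsto\Delta$ by
\begin{align*}
a=a^\perp+\tau y_{N+1}\frac{g}{\|g\|^2},\qquad w^i=(y_i-y_{i+1})\,\bar w+E\omega_i .
\end{align*}
It is invertible, and its norm is bounded by an absolute constant. Let $\bar\xi$ have $y_i=(N+1-i)\tau$, $a^\perp=\bar a$ and $\omega_i=0$. Then $\|\bar\xi\|^2\le1+\|\bar a\|^2$, and $\Delta_0:=M\bar\xi=(\bar a,\tau\bar w,\dots,\tau\bar w)$. Set $F(x)=J(M(\bar\xi+x))$, and let $V_j$ be spanned by the first $j$ coordinates of $y$.

For $x\in V_N$, the point $\xi=\bar\xi+x$ has $a=\bar a$ and $\omega_i=0$. Hence
\begin{align}
\label{eq:floor}
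F(x)=\phi(\bar a)+\frac12\sum_{i=1}^N(y_i-y_{i+1})^2\ge\phi(\bar a)\ge\frac12F(0).
\end{align}
At such points $\nabla_aJ=g$ by~\eqref{eq:noforce}, and $\nabla_{w^i}J=2(y_i-y_{i+1})G(\bar a)\bar w$. So the derivatives of $F$ in $a^\perp$ and in $\omega_i$ vanish, while
\begin{align*}
\frac{\partial F}{\partial y_i}=(y_i-y_{i+1})-(y_{i-1}-y_i)\quad(2\le i\le N),\qquad
\frac{\partial F}{\partial y_{N+1}}=\tau-(y_N-y_{N+1}).
\end{align*}
If $x\in V_j$ with $j<N$, then $y_i-y_{i+1}=\tau$ for $i>j$. Therefore $\nabla F(V_j)\subseteq V_{j+1}$.

By~\eqref{eq:segment} and the choice of $\tau$, we have $J(t\Delta_0)\le2\phi(\bar a)\le2F(0)$ for $t\in[0,1]$. On the set $\{J\le2F(0)\}\subseteq\{J\le4\phi(\bar a)\}$, the vector $a$ lies in a fixed compact subset of $\ca S$, and $\sum_i\|w^i\|^2\le4\phi(\bar a)/\delta$. By~\eqref{eq:J}, the blocks $aa$, $aw$ and $ww$ of $\nabla^2J$ have norms $O(1+\sum_i\|w^i\|^2)$, $O((\sum_i\|w^i\|^2)^{1/2})$ and $O(1)$ there. So $\nabla^2F$ is bounded on $\{F\le2F(0)\}$ by an absolute constant.

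\emph{Step 5: $F$ is an LQR cost, up to an additive constant.} Put $K_*=-\Delta_0$ and $A=Z+BK_*$, which is Schur stable. The last entry of $K_*$ in each block is zero, so $K_*=\lambda^\top Z$ for some vector $\lambda$. The matrix $X_0=\sum_{t\ge0}(Z^\top)^tZ^t$ is diagonal, and $X_0-Z^\top X_0Z=I$. For a scalar $R>0$ set
\begin{align*}
X=X_0+R(B\lambda^\top+\lambda B^\top),\qquad Q=X-Z^\top XZ-RK_*^\top K_*,\qquad H=R+B^\top XB .
\end{align*}
We take $R$ so small that $X\succ0$ and $Q\succ0$. Since $B^\top Z=0$, we have $B^\top XZ=RK_*$. Writing $Ax+Bu=Zx+B(u+K_*x)$ and expanding, we obtain
\begin{align*}
x^\top Qx+Ru^2+(Ax+Bu)^\top X(Ax+Bu)-x^\top Xx=H(u+K_*x)^2 .
\end{align*}
Summing along a stable closed loop gives $f(K)=\tr(X\Sigma)+HJ(\Delta_0+K)$. Thus $K_*$ is optimal, and
\begin{align*}
Y_*=\sum_{t\ge0}Z^t\Sigma(Z^\top)^t\preceq6I\preceq\frac6\delta\,\Sigma .
\end{align*}
We divide $Q$ and $R$ by $H$.

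With a single input, every invertible linear substitution in $K$ is induced by a change of state coordinates. Such a change preserves the stability of $A$, the definiteness of $Q$ and $\Sigma$, and the inequality $Y_*\preceq6\Sigma/\delta$. After the substitution $M$, the cost is $f^*+F$, and the optimal gain is $-\bar\xi$. We apply Lemma~\ref{lem:resist} to this cost; the resulting rotation is one more change of state coordinates. Now (c) follows from~\eqref{eq:floor}, and (a) and (b) follow from the bounds above.
\end{proof}

\begin{remark}
In this example $\ip{\nabla J(\Delta)}{\Delta}=0<J(\Delta)$ at $\Delta=(\bar a,0,\dots,0)$. So the cost is not $\gamma$-weakly-quasi-convex for any $\gamma>0$, and the LQR lemma of~\cite{bm} does not hold in general. Theorem~\ref{thm:lqr} is consistent with the linear convergence of gradient descent~\cite{fazel,bu2019}, whose rate depends on the conditioning of the problem data. Our state coordinates become more badly scaled as $k$ grows. The theorem does not cover methods with additional access to the plant, such as natural policy gradient.
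\end{remark}

Two questions remain. First, the bounds in~\eqref{eq:two} differ in their power of $\Gamma_0$. Theorem~\ref{thm:linear} shows that the upper bound has the right order for $\ca W_{1,\gamma,0}$, but we do not know whether it does for every sum-closed class. This is the source of the logarithmic gap for the Cauchy loss. Second, our proofs do not apply to randomized methods that leave the span of the observed gradients, and we make no claim about them.

\end{document}
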